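\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sq}[1]{[\![#1]\!]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Regulation of an unknown plant]{Regulation of an unknown plant: the $QA$ case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ball and Sasane extended Vinnicombe's $\nu$-metric to plants over the ring $QA$ of analytic quasicontinuous functions. We show that strictly causal scalar discrete-time plants with a coprime factorization over $QA$ can be controlled without any model. For each $p<\infty$ we construct one causal nonlinear controller which, for every such plant and every disturbance with bounded $z$-transform, produces a response in $H^p$. For $p=2$ this means finite energy. No countable family of linear time-invariant controllers covers these plants. The result is sharp in two respects. It fails for $p=\infty$. Moreover, $QA$ plants are characterized by their normalized graph symbols having limiting modulus $1$ at the unit circle, and the result fails if one only requires modulus at least $\lambda$, where $\lambda<e^{-1/p}$.
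\end{abstract}

\maketitle

\section{Introduction}

In the {\em stabilization problem} of control theory, a plant $P$ is given as a fraction over a ring $R$ of stable transfer functions, and one looks for a controller that makes the closed loop stable. In the robust version, $P$ is known only up to a small error. Vinnicombe's $\nu$-metric \cite{Vin} measures this error. Ball and Sasane \cite{BalSas} extended it to the ring $QA=H^\infty\cap VMO$, which they singled out as possibly the largest subalgebra of $H^\infty$ fitting their framework. A version for $H^\infty$ was later proposed in \cite{Sas}.

In this article nothing is known about the plant except the ring over which it is defined. The {\em universal regulation problem} is:

\medskip
\begin{center}
\parbox{11cm}{Given a ring $R$ of stable transfer functions,

find one causal controller (possibly nonlinear and time-varying)

such that, for every plant with a coprime factorization over $R$ and every disturbance in $H^\infty$, the closed loop signals have finite energy.}
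\end{center}
\medskip

Problems of this kind go back to Nussbaum \cite{Nus} and M{\aa}rtensson \cite{Mar}. For infinite-dimensional plants, the closest earlier work is that of Logemann and M{\aa}rtensson \cite{LogMar}; see also the survey \cite{LogTow}. Their controller searches through a countable list of linear controllers, one of which is assumed to stabilize the plant. Since stabilization is robust in the $\nu$-metric, such a list exists for every class that is separable in this metric, for instance when $R$ is the disk algebra. Limits on what adaptive feedback can achieve were found by Xie and Guo \cite{XieGuo} for nonlinear plants, and by Chen and Hazan \cite{CheHaz} for linear plants of large dimension.

For $R=QA$ no such list exists (Proposition~\ref{prop_countable}). Nevertheless, we show that the problem has a solution. Let $G$ denote the normalized graph symbol of a plant. The plants over $QA$ are those for which $|G(z)|\to1$ as $|z|\to1$. For strictly causal scalar plants in discrete time, and disturbances in $H^\infty$, we prove the following.
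\begin{enumerate}
\item For each $p<\infty$, one controller gives responses in $H^p$ for all plants over $QA$ (Theorem~\ref{thm_main}). It is told nothing about the plant, its stability margin or the size of the disturbance.
\item No controller gives responses in $H^\infty$ for all plants over $QA$. If $\lambda<e^{-1/p}$, no controller gives responses in $H^p$ for all plants with $|G|\geq\lambda$ (Theorem~\ref{thm_sharp}).
\end{enumerate}
The disturbances allowed include all summable sequences. We do not know whether (1) extends to arbitrary disturbances of finite energy, or to plants with several inputs. The controller has unbounded memory, and we make no claim about computing it efficiently.

Here is the idea of the construction. On a time interval of length $n$, only the values of the plant in $|z|\leq e^{-1/n}$ matter, and a plant over $QA$ changes little from one such disk to the next. So the controller follows the plant out towards the unit circle, and never stops changing its model. It has to identify the plant at every frequency and at every scale, against a disturbance of fixed amplitude, using only a finite amount of energy. To do this, it uses the past response as its test signal, and probes only at those frequencies where the past response is weak. The main point is that such probing limits itself (Lemma~\ref{lem_count}).

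Some ingredients are familiar. Discarding falsified hypotheses in turn comes from \cite{Mar}. Epochs of geometric length are standard in adaptive control, and so is designing for a model consistent with the data; see for example \cite{Ho}. The proof of Lemma~\ref{lem_count} uses the method of the Hardy--Stein identity.

The article is arranged in the following way:
\begin{enumerate}
\item Section~\ref{sec_setup} fixes the set-up and describes the plants over $QA$.
\item Section~\ref{sec_blocks} contains the estimates from harmonic analysis.
\item Section~\ref{sec_controller} constructs the controller.
\item Section~\ref{sec_sharp} shows that the result is sharp.
\end{enumerate}

\section{Recap of the factorization set-up}
\label{sec_setup}

\noindent{\bf Signals:} A signal is a formal power series $f=\sum_{t\geq0}f_tz^t$ with complex scalar or vector coefficients. We write $f\equiv g \bmod z^n$ if $f_t=g_t$ for $t<n$. The Euclidean norm of a vector or matrix is $|\cdot|$. Integrals over the unit circle $\mT$ are normalized, and $\|f\|_p=\infty$ for a signal outside $H^p$.

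\medskip

\noindent{\bf The notation $\calP(R)$:} For $R=QA$ or $H^\infty$, $\calP(R)$ is the set of plants $P=N/D$ such that $N(0)=0$ and $XN+YD=1$, where $N,D,X,Y\in R$. The condition $N(0)=0$ is strict causality. It implies that $D(0)\neq0$.

\medskip

\noindent{\bf The notation $G,\tG$:} After division by an outer function, we may assume that $|N|^2+|D|^2=1$ on $\mT$. We then put
$$
G=\begin{bmatrix}N\\ D\end{bmatrix},\qquad \tG=\begin{bmatrix}-D& N\end{bmatrix},
$$
and call $G$ the {\em normalized symbol} of $P$. Note that $\tG v=\det[\,G\;\;v\,]$. Set
$$
\lambda(P)=\inf_{z\in\mD}|G(z)|,\qquad \lambda_{\rm e}(P)=\liminf_{|z|\to1}|G(z)|.
$$
The first of these numbers is used in \cite{GeoSmi}.

\medskip

\noindent{\bf The feedback loop:} A {\em controller} $C$ is any sequence of maps $C_t:\mC^{t+1}\to\mC$. Given disturbances $d_1,d_2$, the equations
$$
y=P(u+d_1)+d_2,\qquad u_t=C_t(y_0,\dots,y_t)
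$$
determine the {\em response} $w=[\,y\;\;u\,]^\top$ recursively. The first equation can be written as
\begin{equation}\label{eq_plant}
\tG w=e,\qquad\textrm{where } e=-Nd_1-Dd_2 .
\end{equation}

\begin{definition}
Let $0<p\leq\infty$. The controller $C$ {\em $H^p$-regulates} $P$ if $y,u\in H^p$ whenever $d_1,d_2\in H^\infty$.
\end{definition}

For a linear time-invariant controller and $p=\infty$, this is the usual notion of stabilization.

\medskip

\noindent{\bf The notation $\omega(F,z)$, $\|F\|_*$:} For a bounded function $F$ on $\mT$, let $F(z)$ be its harmonic extension. Let $\omega(F,z)^2$ be the Poisson integral at $z$ of $|F-F(z)|^2$, and put $\|F\|_*=\sup_{z\in\mD}\omega(F,z)$. This is Garsia's $BMO$ seminorm. If $F,H$ have entries in $H^\infty$, then
\begin{equation}\label{eq_garsia}
\begin{gathered}
\omega(FH,z)\leq\|F\|_\infty\,\omega(H,z)+\|H\|_\infty\,\omega(F,z),\\
(1-|z|^2)|F'(z)|\leq\omega(F,z).
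\end{gathered}
\end{equation}
We use two facts from \cite[Chapters VI and IX]{Gar}. A function $F\in H^\infty$ belongs to $QA$ if and only if $\omega(F,z)\to0$ as $|z|\to1$. Also, by Fefferman's theorem, for $F\in H^\infty$ there is an $h\in H^\infty$ such that
\begin{equation}\label{eq_feff}
\|F-\overline{h}\|_\infty\leq \textrm{const}\cdot\|F\|_* .
\end{equation}

For a normalized symbol, $\omega(G,z)^2=1-|G(z)|^2$. If $F$ is the column of an arbitrary coprime factorization, then $G=F/O$, where $O$ is outer and $|O|=|F|$ on $\mT$. Since $|O(z)|^2$ is at most the Poisson integral of $|F|^2$,
\begin{equation}\label{eq_normalize}
|G(z)|^2\geq\frac{|F(z)|^2}{|F(z)|^2+\omega(F,z)^2}.
\end{equation}

The next lemma shows that $\calP(QA)$ consists of the strictly causal scalar plants on which the metric of \cite{BalSas} is defined.

\begin{lemma}\label{lem_QA}
Let $P\in\calP(H^\infty)$. Then $P\in\calP(QA)$ if and only if $\lambda_{\rm e}(P)=1$. In this case $G$ has entries in $QA$, and has a left inverse with entries in $QA$.
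\end{lemma}

\begin{proof}
The ``only if'' part follows from \eqref{eq_normalize}. Suppose that $\lambda_{\rm e}(P)=1$. Then $\omega(G,z)\to0$, so $G$ has entries in $QA$. Take a row $L$ over $H^\infty$ with $LG=1$. On $\mT$ we have $GG^*+\tG^*\tG=I$, and so $L=G^*+(L\tG^*)\tG$. The function $L\tG^*$ lies in the algebra $H^\infty+C(\mT)$. Write it as $h+g$ with $h\in H^\infty$ and $g$ continuous. Then $L-h\tG=G^*+g\tG$ is a left inverse of $G$ with entries in $H^\infty\cap VMO$.
\end{proof}

\section{Estimates on blocks of time}
\label{sec_blocks}

In this section and the next, $2\leq p<\infty$ is fixed. The constants implied by $\lesssim$ and $\asymp$ depend at most on $p$, unless stated otherwise. For $k\geq0$ put
$$
n_k=3^k,\qquad r_k=e^{-1/n_k},\qquad S_kf=\sum_{t<n_k}f_tz^t,\qquad Q_k=S_{k+1}-S_k .
$$
The {\em $k$th block} is the set of times $n_k\leq t<n_{k+1}$.

\medskip

\noindent{\bf The notation $\sigma_k,\tau_k,A_k$:} Let $\sigma_k$ be the Fej\'er mean with multiplier $(1-|t|/n_k)_+$, and let $\tau_kf=\sigma_k(z^{-2n_k}f)$. For a signal $f$, we have $\sigma_kf=\sigma_kS_kf$ and $\tau_kf=\tau_kQ_kf$. Let $\Pi_k$ be the Poisson kernel of radius $r_k$, and put
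$$
A_kf=(\Pi_k*|f|^2)^{1/2}.
$$
Since $\Pi_k(e^{i\theta})\asymp n_k/(1+n_k^2\theta^2)$ for $|\theta|\leq\pi$, the following hold.
\begin{itemize}
\item[(K1)] If $\chi$ is Lipschitz and compactly supported, and $\chi'$ has bounded variation, then the multiplier $\chi(t/n_k)$ has a kernel of modulus $\lesssim\Pi_k$. (Sum by parts twice. The constant depends on the support of $\chi$ and the variation of $\chi'$.) In particular, $|\sigma_kf|+|\tau_kf|\lesssim A_kf$.
\item[(K2)] $A_kA_kf\asymp A_kf$, and $A_kf(\zeta)\asymp A_kf(\zeta')$ if $|\zeta-\zeta'|\leq1/n_k$.
\item[(K3)] If $T$ is $\sigma_k$ or $\tau_k$, then by the Cauchy--Schwarz inequality
$$
|T(Ff)(\zeta)-F(r_k\zeta)\,Tf(\zeta)|\lesssim\|F\|_*\,A_kf(\zeta)\qquad(\zeta\in\mT).
$$
\end{itemize}

\noindent{\bf The notation $\sq{\,\cdot\,}$:} For a sequence of functions $g_k$ on $\mT$, we write
$$
\sq{g_k}=\Big\|\Big(\sum_k|g_k|^2\Big)^{1/2}\Big\|_p .
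$$

We will use the known results listed below. Parts (a), (b) and (e) are the Littlewood--Paley theorem, the vector-valued theorem of M.~Riesz, and a consequence of the $g$-function inequality; see \cite[Chapters XIV and XV]{Zyg}. Part (c) follows by duality from the maximal theorem in $L^{(p/2)'}$. Part (d) is from \cite{AleSis}.

\begin{proposition}\label{prop_known}
Let $f\in H^p$.
\begin{itemize}
\item[(a)] $\|f\|_p\asymp|f_0|+\sq{Q_kf}$.
\item[(b)] If $M_k$ are Fourier multipliers whose symbols have supremum and total variation at most $1$, then $\sq{M_kg_k}\lesssim\sq{g_k}$.
\item[(c)] $\sq{A_kg_k}\lesssim\sq{g_k}$.
\item[(d)] If $F\in H^\infty$ and $J_Ff(z)=\int_0^zF'f$, then $\|J_Ff\|_p\lesssim\|F\|_*\|f\|_p$.
\item[(e)] If $g\in L^{p'}(\mT)$ is extended harmonically, then
$$
\int_\mD|f'|\,|\nabla g|\log\frac1{|z|}\,dx\,dy\lesssim\|f\|_p\|g\|_{p'} .
$$
\end{itemize}
\end{proposition}

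These statements extend to vectors and matrices entry by entry. In the rest of this section, $f$ is a $\mC^2$-valued polynomial.

\begin{lemma}\label{lem_dilate}
Let $H_k$ be holomorphic near the disk $|z|\leq r_k$ and bounded by $1$ on it. If $g_k=Q_kg_k$, then $\sq{Q_k(H_kg_k)}\lesssim\sq{g_k}$.
\end{lemma}

\begin{proof}
Let $M_k^{\pm}$ have the symbol $r_k^{\pm t}$ on the $k$th block and $0$ elsewhere. These symbols are monotone on the block and bounded by $e^3$. We have $Q_k(H_kg_k)=M_k^-\big(H_k(r_k\,\cdot)\,M_k^+g_k\big)$. Now apply Proposition~\ref{prop_known}(b) twice.
\end{proof}

Put $v_k=z(S_kf)'/n_k$, so that $v_k=S_kf-\sigma_kf$. On the $(k-i)$th block, the symbol $t/n_k$ has supremum and variation $\lesssim3^{-i}$. Summing over $i\geq1$, we obtain
\begin{equation}\label{eq_v}
\sq{v_k}\lesssim\|f\|_p .
\end{equation}

The next lemma bounds the total effect of the past on the current block.

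\begin{lemma}\label{lem_cut}
If $F$ is a row over $H^\infty$, then $\sq{Q_k(FS_kf)}\lesssim\|F\|_*\|f\|_p$.
\end{lemma}

\begin{proof}
Let $M_k$ have the symbol $n_k/t$ on the $k$th block and $0$ elsewhere. Then $Q_kg=M_k(zg'/n_k)$ for every signal $g$. Since $S_kf\equiv f-Q_kf \bmod z^{n_{k+1}}$, the product rule gives
$$
Q_k(FS_kf)=Q_kJ_Ff-M_k\big(n_k^{-1}zF'\,Q_kf\big)+M_k(Fv_k).
$$
The first term is handled by Proposition~\ref{prop_known}(a) and (d). The second is handled by Lemma~\ref{lem_dilate}, because $|F'|\lesssim n_k\|F\|_*$ on $|z|\leq r_k$. For the third, take $h$ as in \eqref{eq_feff}. The spectrum of $\overline{h}v_k$ lies below $n_k$, and so $M_k(Fv_k)=M_k((F-\overline{h})v_k)$. Now use \eqref{eq_v}.
\end{proof}

\begin{lemma}\label{lem_osc}
There are functions $o_k\geq0$ on $\mT$ with $\sq{o_k}\lesssim\|f\|_p$ such that
$$
A_kS_kf\leq|\sigma_kf|+o_k,\qquad A_kQ_kf\leq o_k,\qquad A_k\big(f(r\,\cdot)\big)\lesssim|\sigma_kf|+o_k
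$$
for all $k$ and all $r\in[r_k,r_{k+1}]$.
\end{lemma}

\begin{proof}
Let $g=Q_jf$ with $j<k$, and fix $\zeta\in\mT$. By (K1), $|g|+|g'|/n_j\lesssim A_jg$ on $\mT$. Hence, by (K2), $|g(\zeta e^{i\theta})-g(\zeta)|\lesssim n_j|\theta|A_jg(\zeta)$ for $|\theta|\leq1/n_j$. For $|\theta|>1/n_j$ we have $\Pi_k\lesssim3^{j-k}\Pi_j$. Integrating over these two ranges gives
$$
A_k\big(g-g(\zeta)\big)(\zeta)\lesssim3^{(j-k)/2}A_jg(\zeta).
$$
Since $S_kf(\zeta)=\sigma_kf(\zeta)+v_k(\zeta)$, the first two inequalities hold if $o_k$ is a large constant multiple of
$$
|v_k|+\sum_{j\leq k}3^{(j-k)/2}A_jQ_jf+A_k\big((f-S_kf)(r_{k+1}\,\cdot)\big).
$$
If $h$ is a polynomial and $r_k\leq r\leq r'\leq1$, then $A_k(h(r\,\cdot))\lesssim A_k(h(r'\,\cdot))$. Indeed, $|h|^2$ is subharmonic, and the Poisson kernel of radius $r_kr/r'$ is comparable to $\Pi_k$. Apply this to $h=S_kf$ with $r'=1$, and to $h=f-S_kf$ with $r'=r_{k+1}$. The third inequality follows.

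Finally, the symbol $r_{k+1}^t$ has supremum and variation $\lesssim\exp(-3^{i-1})$ on the $(k+i)$th block. So $\sq{o_k}\lesssim\|f\|_p$ by \eqref{eq_v} and Proposition~\ref{prop_known}(a)--(c).
\end{proof}

The following lemma says that a signal cannot often receive a definite increment at a frequency where its past is small. What matters is that the power of $\|f\|_p$ is less than $1$.

\begin{lemma}\label{lem_count}
Let $m,\gamma>0$ and
$$
E_k=\{\zeta\in\mT:|\sigma_kf(\zeta)|\leq4m\textrm{ and }|\tau_kf(\zeta)|\geq\gamma m\}.
$$
Then $\sq{m1_{E_k}}\lesssim m^{1/3}\|f\|_p^{2/3}$, with a constant depending only on $p$ and $\gamma$.
\end{lemma}

\begin{proof}
Put $U=(m^2+|f|^2)^{1/2}$ and $W=|f'|^2/U$. Direct computation gives $\Delta U\geq W$ and $|\nabla U|\leq|f'|$. Define
$$
B_k=\int_{r_k}^{r_{k+1}}\Pi_k*W(r\,\cdot)\;r\log\frac1r\,dr .
$$
Let $g\geq0$ be a trigonometric polynomial, extended harmonically. We use Harnack's inequality, and then Green's formula for the function $(U-m)g$, which lies between $0$ and $|f|g$. This gives
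\begin{align*}
\int_\mT g\sum_kB_k&\lesssim\int_\mD g\,\Delta U\log\frac1{|z|}\,dx\,dy\\
&\lesssim\int_\mT|f|g+\int_\mD|f'|\,|\nabla g|\log\frac1{|z|}\,dx\,dy\lesssim\|f\|_p\|g\|_{p'} .
\end{align*}
Hence $\|\sum_kB_k\|_p\lesssim\|f\|_p$.

Let $r\in[r_k,r_{k+1}]$. The function $z^{2n_k}\tau_kf$ is obtained from $n_k^{-1}(zf')(r\,\cdot)$ by the multiplier $\chi(t/n_k)$, where $\chi(x)=(1-|x-2|)_+\,x^{-1}r^{-n_kx}$. Here (K1) applies uniformly in $r$ and $k$. So by the Cauchy--Schwarz inequality,
$$
|\tau_kf|^2\lesssim n_k^{-2}\,\big(\Pi_k*W(r\,\cdot)\big)\,\big(\Pi_k*U(r\,\cdot)\big).
$$
On $E_k$ we have $|\sigma_kf|\lesssim m\lesssim|\tau_kf|\lesssim o_k$. By Lemma~\ref{lem_osc}, the last factor above is therefore at most $m+A_k(f(r\,\cdot))\lesssim o_k$ there. Averaging over $r$, we obtain $m^2\lesssim o_kB_k$ on $E_k$. Consequently
$$
m^{4/3}\sum_k1_{E_k}\lesssim\sum_k(o_kB_k)^{2/3}\leq\Big(\sum_ko_k^2\Big)^{1/3}\Big(\sum_kB_k\Big)^{2/3}.
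$$
Multiply by $m^{2/3}$, take square roots, and use H\"older's inequality. This yields
$$
\sq{m1_{E_k}}\lesssim m^{1/3}\,\sq{o_k}^{1/3}\,\Big\|\sum_kB_k\Big\|_p^{1/3}\lesssim m^{1/3}\|f\|_p^{2/3}.
$$
\end{proof}

\section{The universal controller when $R=QA$}
\label{sec_controller}

We first treat plants of small oscillation, with a known bound on the disturbance. Let $\calF_\eps$ be the set of normalized symbols $G$ of plants in $\calP(H^\infty)$ such that $\|G\|_*\leq\eps$. Equivalently, $|G|^2\geq1-\eps^2$ on $\mD$.

By \eqref{eq_feff}, for each $G\in\calF_\eps$ we can fix a row $\tK$ over $H^\infty$ with $\|\tK-G^*\|_\infty\lesssim\eps$. For small $\eps$,
\begin{equation}\label{eq_K}
\|\tK\|_\infty\leq2,\qquad\|\tK\|_*\lesssim\eps,\qquad\|\tK G-1\|_\infty\lesssim\eps .
\end{equation}
Since $N(0)=0$, the second entry of $\tK(0)$ is nonzero.

\begin{definition}[Basic controller]\label{def_basic}
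The parameters are $m\geq1$ and $0<\eps<c\leq1/2$. Put $u_0=0$. At the start of the $k$th block, the polynomial $s=S_kw$ is known, and the controller does the following.
\begin{itemize}
\item[(C1)] It selects, by any fixed rule, a model $G_k\in\calF_\eps$ such that
$$
\tG_ks\equiv e_k \bmod z^{n_k}\quad\textrm{for some }e_k\in H^\infty\textrm{ with }\|e_k\|_\infty\leq1 .
$$
If there is none, it takes $G_k=[\,0\;\;1\,]^\top$. Let $\tK_k$ be the row associated with $G_k$.
\item[(C2)] It puts $b_k=m+cA_ks$, and lets $Z_k$ be the union of all open arcs of length $1/n_k$ on which $|\sigma_ks|<b_k$. The probing signal is
$$
\rho_k=z^{2n_k}\sigma_k(b_k1_{Z_k}).
$$
Its spectrum lies in the $k$th block.
\item[(C3)] During the block, it chooses the inputs $u_t$ so that
$$
\tK_k\,Q_kw\equiv\rho_k \bmod z^{n_{k+1}} .
$$
\end{itemize}
\end{definition}

The coefficient of $z^t$ in (C3) determines $u_t$ from $y_t$ and earlier data. So this is indeed a controller.

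\begin{lemma}\label{lem_ident}
Suppose that $w$ is produced by the basic controller, and that $\tG w=e$ with $G\in\calF_\eps$ and $\|e\|_\infty\leq1$. Put $\delta=1/m+\eps/c$. Then for every $k$,
$$
|\tG(z)G_k(z)|\lesssim\delta\qquad(|z|\leq r_k).
$$
\end{lemma}

\begin{proof}
The true symbol $G$ is always a candidate in (C1), so every $G_k$ satisfies the condition there. By \eqref{eq_garsia}, $\|\tG G_k\|_*\leq2\eps$. Since $\tG G_0$ vanishes at $0$, the derivative bound in \eqref{eq_garsia} settles the case $k=0$.

Now let $k\geq0$, $\varphi=\tG G_{k+1}$ and $s=S_kw$. Cramer's rule gives the identity
$$
\varphi w=(\tG w)G_{k+1}-(\tG_{k+1}w)G.
$$
Hence
\begin{equation}\label{eq_cramer}
\varphi w\equiv h \bmod z^{n_{k+1}},\qquad\textrm{where } h=eG_{k+1}-e_{k+1}G,\quad\|h\|_\infty\leq2 .
\end{equation}
We draw two conclusions. First, $\sigma_k(\varphi s)=\sigma_kh$, and so by (K3),
\begin{equation}\label{eq_past}
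|\varphi(r_k\zeta)|\,|\sigma_ks(\zeta)|\lesssim1+\eps A_ks(\zeta)\leq\delta\,b_k(\zeta).
\end{equation}
Second, multiplying \eqref{eq_cramer} by $\tK_k$ and using (C3), we get
$$
\varphi\rho_k\equiv\tK_kh-\varphi\tK_ks \bmod z^{n_{k+1}}.
$$
We have $\tau_ks=0$ and $\|\varphi\tK_k\|_*\lesssim\eps$. Also $A_k\rho_k\lesssim b_k$, by (K1) and (K2). So applying $\tau_k$ and using (K3) twice gives
\begin{equation}\label{eq_probe}
|\varphi(r_k\zeta)|\,|\tau_k\rho_k(\zeta)|\lesssim1+\eps A_ks(\zeta)+\eps b_k(\zeta)\lesssim\delta\,b_k(\zeta).
\end{equation}

The kernel of $\sigma_k\sigma_k$ is nonnegative, and is $\gtrsim n_k$ for $|\theta|\leq1/n_k$. Each point of $Z_k$ lies in an arc of length $1/n_k$ contained in $Z_k$. Hence by (K2),
\begin{equation}\label{eq_lower}
\tau_k\rho_k=\sigma_k\sigma_k(b_k1_{Z_k})\gtrsim b_k\quad\textrm{on }Z_k .
\end{equation}
If $\zeta\in Z_k$, then \eqref{eq_probe} gives $|\varphi(r_k\zeta)|\lesssim\delta$. If $\zeta\notin Z_k$, then there is a $\zeta'$ within distance $1/n_k$ of $\zeta$ at which $|\sigma_ks|\geq b_k$, and \eqref{eq_past} gives $|\varphi(r_k\zeta')|\lesssim\delta$. Since $|\varphi'|\lesssim\eps n_k$ on $|z|\leq r_{k+1}$, in both cases $|\varphi(r_{k+1}\zeta)|\lesssim\delta$. The maximum principle completes the proof.
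\end{proof}

\begin{proposition}\label{prop_basic}
There are parameters $m,c,\eps$ and a number $M$, all depending only on $p$, with the following property. If $G\in\calF_\eps$, $\|e\|_\infty\leq1$, and the basic controller is applied to the system $\tG w=e$, then $\|S_lw\|_p\leq M$ for all $l$.
\end{proposition}

\begin{proof}
At a point of $|z|\leq r_k$, write $G=\alpha G_k+v$ with $v\perp G_k$. By Lemma~\ref{lem_ident}, $|v|=|\tG G_k|/|G_k|\lesssim\delta$. Also $|\alpha|\geq|G|-|v|$. So by \eqref{eq_K}, once $\delta$ is small we have $|\tK_kG|\geq1/2$ on $|z|\leq r_k$. The matrix
$$
\Xi_k=\begin{bmatrix}\tG\\ \tK_k\end{bmatrix}
$$
has determinant $-\tK_kG$. Thus $\Xi_k^{-1}$ is holomorphic near $|z|\leq r_k$, and is bounded there independently of $k$.

Fix $l$ and put $f=S_lw$. Below, $k$ runs over $0\leq k<l$. The plant equation and (C3) give
$$
Q_kf=Q_k\left(\Xi_k^{-1}\begin{bmatrix}Q_ke-Q_k(\tG S_kf)\\ \rho_k\end{bmatrix}\right).
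$$
Also $|f_0|\leq2|e(0)|$. By Proposition~\ref{prop_known}(a) and Lemmas~\ref{lem_dilate} and \ref{lem_cut},
\begin{equation}\label{eq_loop}
\|f\|_p\lesssim\|e\|_p+\eps\|f\|_p+\sq{\rho_k}.
\end{equation}

It remains to bound the cost of probing. Take $o_k$ from Lemma~\ref{lem_osc}. On $Z_k$ we have $b_k\leq m+c|\sigma_kf|+co_k\leq m+cb_k+co_k$, and so
\begin{equation}\label{eq_b}
|\sigma_kf|<b_k\leq2(m+co_k)\quad\textrm{on }Z_k .
\end{equation}
Moreover, $\tau_k\rho_k=\tau_k(\tK_kQ_kf)$. By \eqref{eq_lower} and (K3), there is an absolute constant $\gamma>0$ such that
$$
2\gamma m\leq|\tau_kf|+\eps o_k\quad\textrm{on }Z_k .
$$
Assume that $\eps\leq\gamma c$, and let $\zeta\in Z_k$. If $co_k(\zeta)\geq m$, then $b_k(\zeta)\leq4co_k(\zeta)$ by \eqref{eq_b}. Otherwise $|\sigma_kf(\zeta)|<b_k(\zeta)\leq4m$ and $|\tau_kf(\zeta)|\geq\gamma m$, so that $\zeta\in E_k$. Thus
$$
b_k1_{Z_k}\leq4co_k+4m1_{E_k}.
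$$
Since $|\rho_k|\lesssim A_k(b_k1_{Z_k})$, Proposition~\ref{prop_known}(c) and Lemmas~\ref{lem_osc} and \ref{lem_count} turn \eqref{eq_loop} into
$$
\|f\|_p\leq\Gamma\big(1+c\|f\|_p+m^{1/3}\|f\|_p^{2/3}\big),
$$
where $\Gamma\geq1$ depends only on $p$.

Choose $c=1/(2\Gamma)$. Then choose $m$ large and $\eps$ small, so that \eqref{eq_K} holds, $\eps\leq\gamma c$, and $\delta$ is as small as was required above. As $f$ is a polynomial, $\|f\|_p$ is finite. The last inequality then bounds it independently of $l$.
\end{proof}

The feedback that is learned in Proposition~\ref{prop_basic} is stabilizing in the usual sense. Indeed, freeze the rows $\tK_k$ and omit the probes. This leaves a linear time-varying controller, and \eqref{eq_loop} shows that it achieves $\|w\|_p\lesssim\|e\|_p$ for every $e\in H^p$.

Next we show that every plant over $QA$ is brought into $\calF_\eps$ by one of countably many changes of variables. Let $\mathcal{T}$ be the set of $2\times2$ polynomial matrices $\Theta$ with coefficients in $\mathbb{Q}+i\mathbb{Q}$ such that $\Theta_{12}(0)=0$ and $\det\Theta$ has no zeros in $\overline{\mD}$. For $\Theta\in\mathcal{T}$, the column $\Theta G$ is a coprime factorization of a plant in $\calP(H^\infty)$. Denote its normalized symbol by $G^\Theta=\Theta G/O^\Theta$, where the outer function $O^\Theta$ is invertible in $H^\infty$.

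\begin{lemma}\label{lem_change}
If $P\in\calP(QA)$ and $\eps>0$, then $G^\Theta\in\calF_\eps$ for some $\Theta\in\mathcal{T}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem_QA}, $G$ has a left inverse $L$ over $QA$. Let $\Psi$ be the matrix with rows $\tG$ and $L$. Then $\det\Psi=-1$, $\Psi_{12}(0)=0$ and $\Psi G=[\,0\;\;1\,]^\top$. For $r<1$, put $F_r=\Psi(r\,\cdot)\,G$. The functions $|F_r|$ are bounded below on $\mD$, uniformly in $r$.

Since $\Psi(r\,\cdot)$ is an average of rotations of $\Psi$, we have
$$
\omega(\Psi(r\,\cdot),z)\leq\sup_{|z'|=|z|}\omega(\Psi,z').
$$
So by \eqref{eq_garsia}, $\omega(F_r,z)\to0$ as $|z|\to1$, uniformly in $r$. On the other hand, $F_r$ tends to a constant in $L^2$ as $r\to1$, and so $\omega(F_r,z)\to0$ uniformly on compact subsets of $\mD$. Hence $\|F_r\|_*\to0$.

Now take $r$ close to $1$, and approximate $\Psi(r\,\cdot)$ uniformly on $\overline{\mD}$ by some $\Theta\in\mathcal{T}$. The claim follows from \eqref{eq_normalize}.
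\end{proof}

\begin{theorem}\label{thm_main}
For each $0<p<\infty$ there is a controller which $H^p$-regulates every plant in $\calP(QA)$. There is a number $\lambda_p<1$ such that the same controller also $H^p$-regulates every $P\in\calP(H^\infty)$ with $\lambda(P)\geq\lambda_p$.
\end{theorem}

\begin{proof}
We may assume that $p\geq2$. Take $\eps$ and $M$ from Proposition~\ref{prop_basic}, and put $\lambda_p=(1-\eps^2)^{1/2}$. Let $\Theta_1,\Theta_2,\dots$ be a list in which every element of $\mathcal{T}$ occurs infinitely often.

The controller runs a sequence of trials. Suppose that the $j$th trial starts at time $t_j$, where $t_1=0$. Write $w=s+z^{t_j}v$, where the polynomial $s$ is the response before time $t_j$. Put
$$
L_j=j(1+\|s\|_\infty),\qquad w^\sharp=\Theta_jv/L_j .
$$
The matrix $\Theta_j(0)$ is lower triangular and invertible. So at each time, the first entry of $w^\sharp$ is known before the input is chosen, and the input can give the second entry any value. The trial applies the basic controller to $w^\sharp$. If $\|S_lw^\sharp\|_p>M$ at the end of some block, the trial is abandoned and the next one starts.

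If some trial is never abandoned, then its $w^\sharp$ belongs to $H^p$, and hence so does $w$. It is therefore enough to show that the trials cannot all be abandoned.

Let $P$ be as in the statement, and let $d_1,d_2\in H^\infty$. Choose $\Theta\in\mathcal{T}$ with $G^\Theta\in\calF_\eps$, using Lemma~\ref{lem_change}, or taking $\Theta=I$ if $\lambda(P)\geq\lambda_p$. In a trial with $\Theta_j=\Theta$, equation \eqref{eq_plant} becomes
$$
\det[\,G^\Theta\;\;w^\sharp\,]=\frac{\det\Theta}{L_j\,O^\Theta}\;z^{-t_j}(e-\tG s).
$$
Here $e-\tG s$ is divisible by $z^{t_j}$. So the right side belongs to $H^\infty$, and its norm is at most $\|\det\Theta/O^\Theta\|_\infty(1+\|e\|_\infty)/j$. For large $j$ this is at most $1$. By Proposition~\ref{prop_basic}, such a trial is never abandoned.
\end{proof}

\section{Sharpness}
\label{sec_sharp}

We first show that Theorem~\ref{thm_main} cannot be obtained by finding the right member of a list of linear controllers. We use the following result of Sundberg and Wolff \cite{SunWol}: there are sequences $(z_j)$ in $\mD$, namely the thin interpolating sequences, on which every bounded sequence of values is taken by a function in $QA$.

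\begin{proposition}\label{prop_countable}
Let $0<p\leq\infty$. Given countably many causal linear time-invariant controllers, there is a plant in $\calP(QA)$ that none of them $H^p$-regulates.
\end{proposition}

\begin{proof}
Discard the controllers that regulate no plant. Each of the others has a transfer function which is meromorphic in $\mD$, being the ratio $u/y$ in a response to $d_2=1$. Take a sequence as above with $|z_j|\geq1/2$. For the $j$th controller there is a line in $\mC^2$, spanned by a unit vector $[\,\alpha_j\;\;\beta_j\,]^\top$, which contains $w(z_j)$ for every holomorphic response $w$.

For $f,h\in QA$, put $D=1+zh$ and $N=z(1+fD)$. Both factors of $N$ are coprime to $D$, so $N/D\in\calP(QA)$. Choose $f$ and $h$ so that
$$
(D(z_j),f(z_j))=\begin{cases}\big(\beta_j,\;(\alpha_j/z_j-1)/\beta_j\big)&\textrm{if }|\beta_j|\geq1/2,\\ (z_j\beta_j/\alpha_j,\;0)&\textrm{otherwise}.\end{cases}
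$$
Then $G(z_j)$ lies on the $j$th line. If the $j$th controller regulated this plant, \eqref{eq_plant} would give $e(z_j)=0$ for all constant $d_1,d_2$. This is impossible, because $G(z_j)\neq0$.
\end{proof}

Now fix an arbitrary controller $C$. Take $d_2=0$, and choose the constant $d_1\in\{0,1\}$ so that $C_0(0)+d_1\neq0$. For a plant $P$ with normalized symbol $G$, let
$$
v(P)=[\,y\;\;\;u+d_1\,]^\top .
$$
Then $v(P)=G\xi$ for a nonzero scalar signal $\xi$. By causality,
\begin{equation}\label{eq_causal}
P'\equiv P \bmod z^n\quad\textrm{implies}\quad v(P')\equiv v(P) \bmod z^n .
\end{equation}

Let $\kappa>0$ be continuous on $\overline{\mD}$, and let $0<\Lambda<\min_\mT\kappa$. We call a pair $(P,\psi)$ {\em admissible} for $(\kappa,\Lambda)$ if $P\in\calP(H^\infty)$ has a polynomial normalized symbol $G$, the function $\psi\in C(\mT)$ satisfies $0\leq\psi\leq\Lambda$ and $\psi\not\equiv0$, and
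$$
\psi(z)-\log|G(z)|<\kappa(z)\qquad(z\in\overline{\mD}).
$$
Here $\psi(z)$ is the harmonic extension. It measures the room that is left for changing the plant after a long delay. The change used below is of Rudin--Shapiro type.

\begin{lemma}\label{lem_grow}
Let $1/\Lambda<p<\infty$, and let $(P_0,\psi_0)$ be admissible. For all $n$ and $M$ there is an admissible pair $(P,\psi)$ with $P\equiv P_0 \bmod z^n$ and $\|v(P)\|_p>M$.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be the set of admissible pairs with $P\equiv P_0 \bmod z^n$. Suppose that $\|v(P)\|_p\leq M$ on $\mathcal{A}$. Then
$$
J=\sup_{(P,\psi)\in\mathcal{A}}\int_\mT\psi\,|v(P)|^p
$$
is positive and finite. Fix $\theta\in(0,1)$ with $(1-\theta)(1+p\theta\Lambda)>1$. We claim that
\begin{equation}\label{eq_J}
J\geq(1-\theta)\int_\mT\psi\,e^{p\theta\psi}|v(P)|^p\qquad\textrm{for all }(P,\psi)\in\mathcal{A}.
\end{equation}

Let $b$ be a real trigonometric polynomial uniformly close to $(1-e^{-2\theta\psi})^{1/2}$. By the Fej\'er--Riesz theorem, there is a polynomial $a$ without zeros in $\overline{\mD}$ such that $|a|^2=1-b^2$ on $\mT$. Then $\log|a(z)|$ is uniformly close to $-\theta\psi(z)$ on $\overline{\mD}$. For a large integer $q$, the function $z^qb\,\tG^*$ on $\mT$ is a polynomial column $H$. It is orthogonal to $G$ at each point of $\mT$. So for $j\geq1$,
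$$
G_j=aG+z^jH
$$
has modulus $1$ on $\mT$. On $\overline{\mD}$ we have $|G_j|^2\geq|aG|^2-2|z|^j|\langle aG,H\rangle|$. The last term tends to $0$ uniformly as $j\to\infty$, because the inner product vanishes on $\mT$. Hence for large $j$, $G_j$ is the normalized symbol of a plant $P_j\equiv P \bmod z^j$, and $(P_j,(1-\theta)\psi)\in\mathcal{A}$.

Write $v(P)=G\xi$ and $v(P_j)=G_j\xi_j$. Since $G_j$ has a bounded holomorphic left inverse, $\xi_j\in H^p$, and $|\xi_j|=|v(P_j)|$ on $\mT$. So $\|\xi_j\|_p\leq M$. By \eqref{eq_causal}, $\xi_j\equiv\xi/a \bmod z^j$. Thus $\xi_j\to\xi/a$ locally uniformly, and
$$
\int_\mT\psi\,|\xi/a|^p\leq\liminf_{j\to\infty}\int_\mT\psi\,|\xi_j|^p\leq\frac{J}{1-\theta}.
$$
(For the first inequality, multiply by the outer function of modulus $(\psi+\eta)^{1/p}$, use the lower semicontinuity of $\|\cdot\|_p$, and let $\eta\downarrow0$.) Letting $b$ tend to $(1-e^{-2\theta\psi})^{1/2}$ proves \eqref{eq_J}.

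Next, given $(P,\psi)\in\mathcal{A}$, there are continuous functions $0\leq\psi_j\leq\Lambda$ such that $\psi_j\to\psi$ and $\psi_j^2\to\Lambda\psi$ weak-$*$ in $L^\infty$. To obtain them, divide $\mT$ into $j$ equal arcs. On each arc, replace $\psi$ by a function with values in $\{0,\Lambda\}$ and the same mean. Then make the result continuous by changing it on a set of measure less than $1/j$.

For large $j$ we have $(P,\psi_j)\in\mathcal{A}$. Indeed, $\Lambda-\log|G|<\kappa$ near $\mT$, while $\psi_j(z)\to\psi(z)$ uniformly on compact subsets of $\mD$. Apply \eqref{eq_J} to $(P,\psi_j)$, use $e^x\geq1+x$, and let $j\to\infty$. This gives
$$
J\geq(1-\theta)(1+p\theta\Lambda)\int_\mT\psi\,|v(P)|^p .
$$
Taking the supremum over $\mathcal{A}$ contradicts the choice of $\theta$.
\end{proof}

\begin{theorem}\label{thm_sharp}
\mbox{}
\begin{itemize}
\item[(a)] If $0<p<\infty$ and $0<\lambda<e^{-1/p}$, then no controller $H^p$-regulates all $P\in\calP(H^\infty)$ with $\lambda(P)\geq\lambda$.
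\item[(b)] No controller $H^\infty$-regulates all plants in $\calP(QA)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $\kappa=\log(1/\lambda)$ and $1/p<\Lambda<\kappa$. The pair $(0,\Lambda)$ is admissible. The closed balls of $H^p$ are closed under coefficientwise convergence. So by \eqref{eq_causal}, an inequality $\|v(P)\|_p>i$ persists for all plants that agree with $P$ to a sufficiently high order.

Applying Lemma~\ref{lem_grow} repeatedly, we obtain admissible pairs $(P_i,\psi_i)$ and increasing integers $l_i$ with two properties. First, $P_{i+1}\equiv P_i \bmod z^{l_i}$. Second, $\|v(P)\|_p>i$ whenever $P\equiv P_i \bmod z^{l_i}$.

A subsequence of the normalized symbols of the $P_i$ converges locally uniformly to a column $F$ with $\lambda\leq|F|\leq1$, whose first entry vanishes at $0$. By the corona theorem \cite[Chapter VIII]{Gar}, $F$ is a coprime factorization of a plant $P\in\calP(H^\infty)$. Normalizing $F$ does not decrease its modulus, so $\lambda(P)\geq\lambda$. Since $P\equiv P_i \bmod z^{l_i}$ for all $i$, we have $v(P)\notin H^p$.

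(b) We repeat the construction, but at the $i$th step we use data $\kappa_i$, $\Lambda_i=2^{-i-1}$ and $p_i=2^{i+2}$, where $\kappa_i=2^{-i}$ on $\mT$. Start with $\kappa_1=1/2$. Once $(P_i,\psi_i)$ has been found, with symbol $G_i$, put
$$
\kappa_{i+1}=\min\Big\{\kappa_i,\;\max\big\{2^{-i-1},\;\tfrac12\psi_i-\log|G_i|+2^{-i-3}\big\}\Big\}.
$$
Then $\kappa_{i+1}=2^{-i-1}$ on $\mT$, and $(P_i,\psi_i/2)$ is admissible for $(\kappa_{i+1},\Lambda_{i+1})$. So the construction can be continued from this pair.

The limit satisfies $e^{-\kappa_i}\leq|F|\leq1$ for every $i$. Hence $|F(z)|\to1$ as $|z|\to1$, and $P\in\calP(QA)$ by Lemma~\ref{lem_QA}. Finally, $\|v(P)\|_\infty\geq\|v(P)\|_{p_i}>i$ for all $i$.
\end{proof}

Since $\lambda_{\rm e}\geq\lambda$ and $e^{-1/p}\to1$ as $p\to\infty$, Lemma~\ref{lem_QA} and Theorems~\ref{thm_main} and \ref{thm_sharp} combine into the following statement.

\begin{corollary}
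Let $0<\lambda\leq1$, and consider the class of strictly causal scalar plants
$$
\{P\in\calP(H^\infty):\lambda_{\rm e}(P)\geq\lambda\}.
$$
This class has, for every finite $p$, a common $H^p$-regulating controller if and only if $\lambda=1$, that is, if and only if it is $\calP(QA)$. For no $\lambda$ does it have a common $H^\infty$-regulating controller.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AleSis} A.~Aleman and A.~G.~Siskakis. An integral operator on $H^p$. {\em Complex Variables Theory Appl.}, 28:149--158, 1995.

\bibitem{BalSas} J.~A.~Ball and A.~J.~Sasane. Extension of the $\nu$-metric: the $H^\infty$ case. arXiv:1010.1843, 2010.

\bibitem{CheHaz} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. arXiv:2007.06650, 2020.

\bibitem{Gar} J.~B.~Garnett. {\em Bounded Analytic Functions}. Revised first edition, Springer, 2007.

\bibitem{GeoSmi} T.~T.~Georgiou and M.~C.~Smith. Optimal robustness in the gap metric. {\em IEEE Trans. Automat. Control}, 35:673--686, 1990.

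\bibitem{Ho} D.~Ho, H.~M.~Le, J.~C.~Doyle and Y.~Yue. Online robust control of nonlinear systems with large uncertainty. In {\em Proceedings of AISTATS}, 2021.

\bibitem{LogMar} H.~Logemann and B.~M{\aa}rtensson. Adaptive stabilization of infinite-dimensional systems. {\em IEEE Trans. Automat. Control}, 37:1869--1883, 1992.

\bibitem{LogTow} H.~Logemann and S.~Townley. Adaptive control of infinite-dimensional systems without parameter estimation: an overview. {\em IMA J. Math. Control Inform.}, 14:175--206, 1997.

\bibitem{Mar} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. {\em Systems Control Lett.}, 6:87--91, 1985.

\bibitem{Nus} R.~D.~Nussbaum. Some remarks on a conjecture in parameter adaptive control. {\em Systems Control Lett.}, 3:243--246, 1983.

\bibitem{Sas} A.~Sasane. Extension of the $\nu$-metric for stabilizable plants over $H^\infty$. arXiv:1107.5928, 2011.

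\bibitem{SunWol} C.~Sundberg and T.~H.~Wolff. Interpolating sequences for $QA_B$. {\em Trans. Amer. Math. Soc.}, 276:551--581, 1983.

\bibitem{Vin} G.~Vinnicombe. Frequency domain uncertainty and the graph topology. {\em IEEE Trans. Automat. Control}, 38:1371--1383, 1993.

\bibitem{XieGuo} L.-L.~Xie and L.~Guo. How much uncertainty can be dealt with by feedback? {\em IEEE Trans. Automat. Control}, 45:2203--2217, 2000.

\bibitem{Zyg} A.~Zygmund. {\em Trigonometric Series}, Volume II. Second edition, Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
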